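# Lower bounds for conditionally Gaussian laws and the evidence of finite neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the law of a wide Gaussian neural network lies almost entirely above its Gaussian limit. Suppose that the hidden layers have width of order $n$, and that the biases have positive variance or the activation vanishes at the origin. Then, on any finite set of inputs, every event is at least $1-C/n$ times as likely for the network as for the limit. We compute the optimal factor to first order and characterize the networks for which such a bound fails. For $d$ well-conditioned inputs we obtain the factor $1-Cd^2/n$, and we show that the threshold $d\asymp\sqrt n$ is sharp. Consequently, for fixed inputs and uniformly over all labels and likelihoods, the Bayes factor in favour of infinite width is at most $1+O(1/n)$. The two posteriors can differ appreciably only if the data favour the finite network. The main tool is a global lower bound for conditionally Gaussian laws that requires only two moments of the conditional covariance.

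## 1 Introduction and statement of the main results

### 1.1 Overview

Let $F$ collect the values of a randomly initialized fully connected network of width $n$ at finitely many inputs, and let $G$ be its Gaussian limit. Celli and Peccati [5] estimate the relative entropy of $F$ with respect to $G$ on a likely event, and deduce that $d_{TV}(F,G)=O(1/n)$. This error is additive, so it gives no relative control of events with probability below $1/n$. Such events decide Bayesian inference whenever the labels are unlikely under the prior.

We ask a multiplicative question: *is there an event, however rare, that is noticeably more likely for $G$ than for $F$?* In statistical terms, can any choice of labels favour the infinite network over the finite one? In entropic terms, the question exchanges the arguments of the relative entropy in [5] and raises its Rényi order from one to infinity.

**Theorem 1 (Informal version of Theorems 3, 4 and 5).** *Apart from an explicit class of exceptions, the finite-dimensional marginals of a Gaussian network and of its derivatives satisfy*
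$$\mathbb P(F\in S)\ \ge\ \Big(1-\frac Cn\Big)\,\mathbb P(G\in S)\qquad\text{for every Borel set }S,$$
*and the rate is optimal. In the exceptional class, the best possible factor tends to zero. For $d$ well-conditioned inputs one can take $C$ of order $d^2$, and in general no smaller. Whenever the inequality holds, the evidence of the network is at least $1-C/n$ times that of its limit, for every likelihood.*

The mechanism differs from that of additive bounds. There, the fluctuations of the conditional covariance are only a source of error. Here they must also be *large enough* in every direction.

**Definition 1 (Conditionally Gaussian vectors).** A random vector $F$ in $\mathbb R^d$ is *conditionally Gaussian*, with conditional covariance $A$, if its law given some $\sigma$-field is $\mathcal N_d(0,A)$. The random positive semi-definite matrix $A$ is measurable with respect to that $\sigma$-field.

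### 1.2 Main abstract bounds

**Definition 2 (Separation, see [1]).** We write $\operatorname{sep}(F,G)$ for the smallest $\varepsilon\in[0,1]$ such that
$$\mathbb P(F\in S)\ge(1-\varepsilon)\,\mathbb P(G\in S)\qquad\text{for all Borel sets }S.$$

One has $d_{TV}\le\operatorname{sep}$. The quantity $-\log(1-\operatorname{sep}(F,G))$ is the Rényi divergence $D_\infty(G\|F)$, which dominates $D_\alpha(G\|F)$ for every order $\alpha>0$. Separation cannot increase when the same measurable map is applied to $F$ and $G$.

**Assumption 1.** $G\sim\mathcal N_d(0,K)$ with $K$ invertible. The vector $F$ is conditionally Gaussian with conditional covariance $A$, and $\mathbb E\|A\|_{HS}^2<\infty$.

Set $B:=K^{-1/2}AK^{-1/2}-I$ and $X_u:=\langle u,Bu\rangle$. We use three parameters:
$$\beta:=\sup_{\|u\|=1}|\mathbb EX_u|,\qquad s:=\sup_{\|u\|=1}\mathbb E[X_u^2]^{1/2},\qquad m:=\inf_{\|u\|=1}\mathbb E|X_u|.$$
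Let $\phi_M$ be the density of $\mathcal N_d(0,M)$, and put
$$E:=\{\|B\|_{op}\le 1/2\},\qquad \rho(y):=\frac{\mathbb E[1_E\,\phi_A(y)]}{\phi_K(y)}.$$
For every Borel set $S$,
$$\mathbb E[\rho(G)1_S(G)]\le\mathbb P(F\in S)\le \mathbb E[\rho(G)1_S(G)]+\mathbb P(E^c).\tag{1.1}$$

**Theorem 2.** *Under Assumption 1, suppose that $m>0$ and set $\delta:=(\beta+8ds^2)/m$. Then*
$$\operatorname{sep}(F,G)\le 2\delta^2.\tag{1.2}$$
*If $\delta\le1/2$, then for every $y\in\mathbb R^d$, with $r:=\|K^{-1/2}y\|$,*
$$\rho(y)\ \ge\ 1-3\delta^2+\tfrac1{40}\min\{m^2r^4,\ mr^2\}.\tag{1.3}$$

For networks we will find $\beta=O(1/n)$ and $s\asymp m\asymp n^{-1/2}$, so that $\delta^2=O(1/n)$. The next statement shows that the condition $m>0$ cannot be dropped, however close $A$ is to $K$.

**Proposition 1.** *Under Assumption 1, suppose that $\langle u,Au\rangle=\langle u,Ku\rangle$ a.s. for some $u\neq0$. Then $\operatorname{sep}(F,G)\ge\mathbb P(Au\neq Ku)$.*

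### 1.3 Networks and their derivatives as conditionally Gaussian vectors

Fix $L\ge1$ and a non-constant activation $\sigma$. For $x\in\mathbb R^{n_0}$, the $n_\ell$ neurons of layer $\ell\le L+1$ are given by
$$z^{(1)}_j(x)=b^{(1)}_j+\sum_{k=1}^{n_0}W^{(1)}_{jk}x_k,\qquad z_j^{(\ell+1)}(x)=b_j^{(\ell+1)}+\sum_{k=1}^{n_\ell}W^{(\ell+1)}_{jk}\sigma\big(z_k^{(\ell)}(x)\big).$$

**Assumption 2.** The parameters are independent, with $b_j^{(\ell)}\sim\mathcal N_1(0,C_b)$ and $W^{(\ell)}_{jk}\sim\mathcal N_1(0,C_W/n_{\ell-1})$, where $C_b\ge0$ and $C_W>0$. The ratios $n_1/n,\dots,n_L/n$ stay in a fixed compact subset of $(0,\infty)$.

Fix inputs $x^{(1)},\dots,x^{(d)}$, a finite family $V$ of directional derivatives, and an order $q\ge0$. With multi-indices $J$, let
$$Z_j^{(\ell)}:=\big(V^Jz_j^{(\ell)}(x^{(i)})\big)_{i\le d,\ |J|\le q}\in\mathbb R^D.$$
The chain rule expresses the corresponding array for $\sigma(z_j^{(\ell)})$ as $\boldsymbol\sigma(Z_j^{(\ell)})$, for a map $\boldsymbol\sigma:\mathbb R^D\to\mathbb R^D$. Let $\mathbf e\in\mathbb R^D$ have entries $1$ where $J=0$, and $0$ elsewhere. When $q=0$, we simply have $D=d$ and $\mathbf e=(1,\dots,1)$, and $\boldsymbol\sigma$ applies $\sigma$ to each coordinate.

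Given the preceding layers, the vectors $Z_j^{(\ell)}$ are i.i.d. with law $\mathcal N_D(0,A^{(\ell)})$. The matrix $A^{(1)}$ is deterministic, and
$$A^{(\ell+1)}=C_b\mathbf e\mathbf e^T+\frac{C_W}{n_\ell}\sum_{j=1}^{n_\ell}\boldsymbol\sigma(Z_j^{(\ell)})\boldsymbol\sigma(Z_j^{(\ell)})^T.\tag{1.4}$$
The limiting covariances are $K^{(1)}=A^{(1)}$ and $K^{(\ell+1)}=\Phi(K^{(\ell)})$, where
$$\Phi(M):=C_b\mathbf e\mathbf e^T+C_W\,\mathbb E_{g\sim\mathcal N_D(0,M)}\big[\boldsymbol\sigma(g)\boldsymbol\sigma(g)^T\big].$$

**Assumption 3.** The functions $\sigma,\dots,\sigma^{(q)}$ have polynomial growth, and one of the following holds.

- **(a)** $\sigma\in C^q(\mathbb R)$. For $q=0$ this is continuity.
- **(b)** $q\geq 1$, $\sigma\in C^{q-1}(\mathbb R)$, $\sigma^{(q-1)}$ is piecewise linear with finitely many pieces, and $K^{(1)},\dots,K^{(L)}$ are invertible. The chain rule is applied with arbitrary fixed values of $\sigma^{(q)}$ at the break points.

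For networks we set $F:=(Z_1^{(L+1)},\dots,Z_{n_{L+1}}^{(L+1)})$, and we let $G$ consist of $n_{L+1}$ independent $\mathcal N_D(0,K^{(L+1)})$ vectors. Write $\mathcal H_\ell$ for the range of $K^{(\ell)}$. By Lemma 2 below, $F$ and $G$ take values in $\mathcal H_{L+1}^{n_{L+1}}$. Assumption 1 holds on this space, with block diagonal matrices $A$ and $K$, and $B$ is defined accordingly.

### 1.4 Main results: a dichotomy and a sharp threshold

**Definition 3.** Let $g\sim\mathcal N_D(0,K^{(L)})$. The network is *rigid* on the given inputs if $\|U\boldsymbol\sigma(g)\|=1$ a.s. for some deterministic matrix $U\in\mathbb R^{n_{L+1}\times D}$.

We also need the second-order Taylor polynomial of $\phi_{I+B}/\phi_I-1$ in $B$, averaged over $B$:
$$P_n(y):=\mathbb E\Big[\tfrac12\big(\langle y,By\rangle-\operatorname{tr}B\big)+\tfrac18\big(\langle y,By\rangle-\operatorname{tr}B\big)^2-\tfrac12\|By\|^2+\tfrac14\operatorname{tr}B^2\Big].$$

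If $\boldsymbol\sigma(g)$ is a.s. constant, then $F$ and $G$ have the same law. The following theorem covers every other case.

**Theorem 3.** *Under Assumptions 2 and 3, suppose that $\boldsymbol\sigma(g)$ is not a.s. constant. There are $c,C,R>0$, independent of the hidden widths, such that the following holds for all large $n$.*

**(i)** *If the network is not rigid, then*
$$\frac cn\le\operatorname{sep}(F,G)\le\frac Cn,\qquad \operatorname{sep}(F,G)=-\min_yP_n(y)+O(n^{-3/2}).$$
*Moreover, $\mathbb P(F\in S)\ge\mathbb P(G\in S)$ for every Borel set $S\subseteq\{\|y\|>R\}$.*

**(ii)** *If the network is rigid, then $\operatorname{sep}(F,G)\ge1-C/\sqrt n$.*

*Case* (i) *occurs whenever $C_b>0$, or $\sigma(0)=0$, or $K^{(L)}$ is invertible.*

These constants depend on the inputs. We next allow the number of inputs to grow.

**Assumption 4.** We have $q=0$ and $n_{L+1}=1$, and $\sigma$ is Lipschitz. Either $C_b>0$, or $\sigma$ is odd, or $\sigma\ge0$ and $L\ge2$. The matrix $\Gamma:=(\langle x^{(i)},x^{(j)}\rangle/n_0)_{i,j\le d}$ has unit diagonal and spectrum in $[\lambda,\Lambda]\subset(0,\infty)$.

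**Theorem 4.** **(i)** *Under Assumptions 2 and 4,*
$$\operatorname{sep}(F,G)\le C\,\frac{d^2}{n},$$
*where $C$ depends only on $\sigma,L,C_b,C_W,\lambda,\Lambda$ and the bounds on $n_\ell/n$.*

**(ii)** *Take in addition $L=1$, $n_1=n$, $C_b=0$, $\sigma=\tanh$ and $\Gamma=I$. There is $c>0$ such that, for all large $n$ and all $1\le d\le n$,*
$$\operatorname{sep}(F,G)\ge1-e^{-cd^2/n}.$$
*Hence, for this network, the separation tends to $0$ if $d^2/n\to0$ and to $1$ if $d^2/n\to\infty$.*

### 1.5 Remarks on Theorems 3 and 4

*Remark 1.* Theorem 3(i) applies under the hypotheses of [5, Theorem 5] and implies the total variation estimate given there. It also yields the exact decomposition
$$\operatorname{Law}(F)=(1-\varepsilon)\operatorname{Law}(G)+\varepsilon\nu,\qquad\varepsilon=O(1/n),$$
with $\nu$ a probability measure. Thus a rejection step that discards a fraction $O(1/n)$ of the initializations leaves outputs that are exactly Gaussian on the given inputs. There is no converse domination, since $\rho$ is unbounded by (1.3).

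*Remark 2.* Take $\sigma=\mathrm{ReLU}$, $C_b=0$, $q=0$, one nonzero input and one output. Then $1+B$ is a product of $L$ independent factors with mean one and variances $5/n_\ell$. Hence $P_n(y)=\frac18\operatorname{Var}(B)(y^4-6y^2+3)$, and
$$\operatorname{sep}(F,G)=\frac{15}4\sum_{\ell=1}^L\frac1{n_\ell}+O(n^{-3/2}).$$

*Remark 3.* Rigidity occurs for a standard activation. Take the logistic sigmoid, $L=1$, $C_b=0$, $q=0$, one output, and inputs $x,-x$ with $x\neq0$. Since $\sigma(t)+\sigma(-t)=1$, Proposition 1 with $u=(1,1)$ gives $\operatorname{sep}(F,G)=1$ at every width. Yet $K^{(2)}$ is invertible, and $d_{TV}(F,G)=O(1/n)$ by [5, Theorem 3] and Lemma 3 below. So the total variation rate does not detect the dichotomy.

*Remark 4.* Theorem 4(ii) shows that $d^2$ cannot be improved over the class in Assumption 4. We do not claim that every network in that class attains it.

### 1.6 Application to Bayesian model comparison

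Let $\mathcal L\ge0$ be any measurable likelihood, regarded as a function of the vector of network values. Test inputs are covered by including them among the $x^{(i)}$. The *evidences* of the two priors are $T_F:=\mathbb E[\mathcal L(F)]$ and $T_G:=\mathbb E[\mathcal L(G)]$. When these are positive and finite, $F_{|\mathcal D}$ and $G_{|\mathcal D}$ denote vectors with the corresponding posterior laws.

**Theorem 5.** *Let $\varepsilon:=\operatorname{sep}(F,G)$. For every likelihood, $T_F\ge(1-\varepsilon)T_G$, and $1-\varepsilon$ is the largest constant with this property. Whenever the posteriors exist,*
$$d_{TV}(F_{|\mathcal D},G_{|\mathcal D})\le1-(1-\varepsilon)\frac{T_G}{T_F}.\tag{1.5}$$
*Here $\varepsilon\le C/n$ in the setting of Theorem 3(i), and $\varepsilon\le Cd^2/n$ in that of Theorem 4(i).*

The constants depend neither on the labels nor on the noise model. By (1.5), posteriors at distance $t<1$ force a Bayes factor of at least $(1-\varepsilon)/(1-t)$ in favour of the finite network.

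For bounded $\mathcal L$, Remark 1 gives $T_F-(1-\varepsilon)T_G\le\varepsilon\|\mathcal L\|_\infty$. The right side of (1.5) is then at most $\varepsilon\|\mathcal L\|_\infty/T_F$, which recovers the estimate of [5, Theorem 6].

### 1.7 Literature review

**Additive bounds.** Rates in Wasserstein distance were obtained in [2, 13], and the rate $1/n$ in total variation in [7, 5]. The polynomial $P_n$ is the first Edgeworth correction, studied for instance in [14]. Celli [4] and Nica and Ortmann [9] prove higher-order expansions in total variation. Their errors are additive, so they do not bound the density ratio on the whole space. We borrow the truncation event $E$ from [13, 5], and the square-root coupling of Section 5.2 from [2]. Lemma 3 is a version of estimates of Hanin [8].

**Tails and evidence.** Finite networks are known to have heavier tails than their limits. See [16] for exact one-input densities, and [12] for deep Gaussian processes. Large deviation principles, as in [10], compare the two priors at scale $\sqrt n$, up to factors $e^{o(n)}$. The experiments in [15] show an advantage for finite width under model mismatch. We know of no earlier comparison that is uniform over all events.

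**Rényi divergence of infinite order.** Bobkov and Götze [3] bound the density ratio from *above* for sums of i.i.d. strictly subgaussian variables. For the class in which they obtain a rate, they also show that the ratio is exponentially small far from the origin. The inequality studied here is therefore not a general feature of the central limit theorem.

### 1.8 Structure of the paper

Section 2 collects preliminary facts. Section 3 proves the abstract bounds, and Section 4 proves Theorem 4. The Appendix contains the proofs of Theorems 3 and 5 and of the lemmas stated in Section 4.

## 2 Preliminaries

### 2.1 Notation and classical inequalities

The positive constants $c,C$ may change from line to line. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $\circ$ for the entrywise product, and $\Delta^{(\ell)}:=A^{(\ell)}-K^{(\ell)}$. A primed random variable is an independent copy.

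Hölder's inequality gives
$$\|\xi\|_2^3\le\|\xi\|_1\|\xi\|_4^2.\tag{2.1}$$
For a standard Gaussian vector $N$ and a locally Lipschitz function $f$, the Maurey–Pisier inequality [11] states that
$$\mathbb E|f(N)-f(N')|\le\sqrt{\pi/2}\ \mathbb E\|\nabla f(N)\|.\tag{2.2}$$
By the Schur product theorem, if a correlation matrix has spectrum in $[\lambda,\Lambda]$, then so do all its entrywise powers of order $k\ge1$.

**Lemma 1.** *For i.i.d. integrable $\xi_1,\dots,\xi_k$ and any $a\in\mathbb R$,*
$$\mathbb E\Big|\frac1k\sum_j\xi_j-a\Big|\ge\frac{\mathbb E|\xi_1-\xi_1'|}{4\sqrt k}.$$

*Proof.* Let $\epsilon_j$ be independent random signs. Symmetrization and Jensen's inequality give
$$2\,\mathbb E\Big|\sum_j\xi_j-ka\Big|\ge\mathbb E\Big|\sum_j\epsilon_j|\xi_j-\xi_j'|\Big|\ge\mathbb E|\xi_1-\xi_1'|\ \mathbb E\Big|\sum_j\epsilon_j\Big|.$$
The last factor is at least $\sqrt{k/3}$ by (2.1). ∎

### 2.2 Ranges and moments of the conditional covariances

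Assumptions 2 and 3 are in force in this subsection.

**Lemma 2.** *For $\ell\le L+1$, the range of $A^{(\ell)}$ is a.s. contained in $\mathcal H_\ell$. If $g\sim\mathcal N_D(0,K^{(L)})$, the support of $\boldsymbol\sigma(g)$ spans $\mathcal H_{L+1}$. The network is not rigid if $C_b>0$, or $\sigma(0)=0$, or $K^{(L)}$ is invertible.*

*Proof.* Suppose first that $K^{(L)}$ is invertible. We claim that the support of $\boldsymbol\sigma(g)$ has non-empty interior. For $q=0$, it contains $\sigma(\mathbb R)^d$. For $q\ge1$, choose an open interval on which $\sigma$ is $C^q$ and $\sigma'\neq0$, and consider vectors whose entries with $J=0$ lie in that interval. For $J\ne0$, the $(i,J)$ entry of $\boldsymbol\sigma(g)$ is $\sigma'(g_{i,0})g_{i,J}$ plus a function of entries of lower order. So $\boldsymbol\sigma$ maps this open set homeomorphically onto an open set, which proves the claim.

No quadratic form equals one on an open set. Hence the network is not rigid, and the support spans $\mathbb R^D=\mathcal H_{L+1}$. This proves the whole lemma under Assumption 3(b).

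Under Assumption 3(a), the map $\boldsymbol\sigma$ is continuous. Therefore $\mathcal H_{\ell+1}$ is spanned by $\sqrt{C_b}\,\mathbf e$ and $\boldsymbol\sigma(\mathcal H_\ell)$, and the first assertion follows from (1.4) by induction. Rigidity now means that $\|U\boldsymbol\sigma\|=1$ everywhere on $\mathcal H_L$. This is impossible if $\sigma(0)=0$.

If $C_b>0$, then $\mathbf e\in\mathcal H_L$ and $\boldsymbol\sigma(t\mathbf e)=\sigma(t)\mathbf e$. So $\mathbf e$ lies in the span of $\boldsymbol\sigma(\mathcal H_L)$, which gives the second assertion. Rigidity would then make $|\sigma|$ constant, and hence $\sigma$ constant. ∎

**Lemma 3.** *For every $p<\infty$, the entries of $\Delta^{(\ell)}$ are $O(n^{-1/2})$ in $L^p$, and those of $\mathbb E\Delta^{(\ell)}$ are $O(1/n)$. For $\ell\le L$,*
$$\Delta^{(\ell+1)}=M^{(\ell)}+\Theta^{(\ell)}+R^{(\ell)},\tag{2.3}$$
*where $M^{(\ell)}:=A^{(\ell+1)}-\Phi(A^{(\ell)})$, the matrix $\Theta^{(\ell)}$ is the differential of $\Phi$ at $K^{(\ell)}$ applied to $\Delta^{(\ell)}$, and $R^{(\ell)}=O(1/n)$ in $L^p$. For fixed $D$, the constants are uniform over any compact set of matrices $K^{(1)}$ for which $K^{(1)},\dots,K^{(L)}$ are invertible.*

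*Proof.* Consider $\Phi$ on the cone of positive semi-definite operators on $\mathcal H_\ell$. It has polynomial growth. Differentiating the Gaussian density on $\mathcal H_\ell$ shows that it is smooth in the interior of the cone, which contains $K^{(\ell)}$. By Lemma 2 and Taylor's formula, for some $k\geq2$,
$$\|R^{(\ell)}\|_{HS}\le C\big(\|\Delta^{(\ell)}\|_{HS}^2+\|\Delta^{(\ell)}\|_{HS}^k\big).$$
Given the first $\ell-1$ layers, $M^{(\ell)}$ is an average of $n_\ell$ centered i.i.d. matrices. Their moments are bounded by polynomials in $\|A^{(\ell)}\|_{HS}$. Thus $\mathbb EM^{(\ell)}=0$. If the moments of $A^{(\ell)}$ are bounded, the Marcinkiewicz–Zygmund inequality gives $M^{(\ell)}=O(n^{-1/2})$ in $L^p$.

All the claims now follow by induction from $\Delta^{(1)}=0$. The Taylor constants are locally uniform among invertible matrices, which gives the last sentence. ∎

By Lemmas 2 and 3, the event
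$$E_L:=\{\tfrac12K^{(L)}\le A^{(L)}\le\tfrac32K^{(L)}\}$$
has probability $1-O(1/n)$. Comparing densities on $\mathcal H_L$ gives the following inequality between measures:
$$\mathcal N_D(0,A^{(L)})\ge3^{-D/2}\,\mathcal N_D(0,\tfrac12K^{(L)})\quad\text{on }E_L.\tag{2.4}$$

## 3 Separation between a conditionally Gaussian law and a Gaussian law

Jensen's inequality alone gives a lower bound for $\log\rho(y)$ that can decrease like a small multiple of $-\|y\|^2$. We remove this term by a change of measure, as in the Gibbs variational principle and Cramér's lower bound. The new measure slightly favours covariances that are large in the direction of $y$. One such change works along an entire ray, so its cost does not grow with $\|y\|$.

*Proof of Theorem 2.* After a linear change of variables, $K=I$ and $A=I+B$. Polarization gives $\|\langle v,Bw\rangle\|_2\le s$ for unit vectors $v,w$. Hence, for every unit vector $u$,
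$$\mathbb E\|Bu\|^2\le ds^2,\qquad\|\operatorname{tr}B\|_2\le ds,\qquad|\mathbb E\operatorname{tr}B|\le d\beta,\qquad\mathbb P(E^c)\le4\,\mathbb E\|B\|_{HS}^2\le4d^2s^2.\tag{3.1}$$

Write $y=ru$. On $E$, we have $I-A^{-1}=B-BA^{-1}B\ge B-2B^2$ and $\log\det A\le\operatorname{tr}B$. Therefore
$$\log\frac{\phi_A(y)}{\phi_I(y)}\ \ge\ Y:=\frac{r^2}2\big(X_u-2\|Bu\|^2\big)-\frac12\operatorname{tr}B\qquad\text{on }E.$$
For $h>0$ and $x\in\mathbb R$,
$$e^x\ge h(1+x-\log h)\ge1+hx-(h-1)^2,$$
and the last expression vanishes at $h=0$. Fix $\eta\in[0,1]$ and take
$$h:=1_E\,(1+\eta\operatorname{sgn}X_u)\in[0,2].$$
It follows that $\rho(y)\ge1+\mathbb E[hY]-\mathbb E[(h-1)^2]$.

By (3.1) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\mathbb E[hX_u]&\ge\eta m-\beta-2\,\mathbb E[|X_u|1_{E^c}]\ge\eta m-\beta-4ds^2,\\
2\,\mathbb E[h\|Bu\|^2]&\le4ds^2,\\
\mathbb E[(h-1)^2]&\le\eta^2+4d^2s^2,\\
\mathbb E[h\operatorname{tr}B]&\le d\beta+\tfrac12\mathbb E[(h-1)^2]+\tfrac12d^2s^2.
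\end{aligned}$$
Combining these estimates,
$$\rho(y)\ge1+\tfrac12mr^2(\eta-\delta)-\tfrac54\eta^2-\big(\tfrac{21}4d^2s^2+\tfrac12d\beta\big).$$
The last bracket is at most $dm\delta$. Since $s\ge m$, we have $\delta\ge8dm$, and so
$$\rho(y)\ge1+\tfrac12mr^2(\eta-\delta)-\tfrac54\eta^2-\tfrac18\delta^2.\tag{3.2}$$

If $\delta\le1$, the choice $\eta=\delta$ and (1.1) give (1.2). If $\delta>1$, then (1.2) is trivial.

If $\delta\le1/2$, take $\eta=\delta+\theta$ with $\theta:=\min\{mr^2/10,1/2\}$. Then (3.2) gives
$$\rho(y)\ge1-3\delta^2+\tfrac12mr^2\theta-\tfrac52\theta^2\ge1-3\delta^2+\tfrac14mr^2\theta,$$
which implies (1.3). ∎

*Proof of Proposition 1.* Normalize $u$ so that $\langle u,Ku\rangle=1$. Write
$$F=\langle u,F\rangle Au+F^\perp,\qquad G=\langle u,G\rangle Ku+G^\perp.$$
Given $A$, the variable $N:=\langle u,F\rangle$ is standard Gaussian and independent of $F^\perp$. It is therefore independent of the pair $(A,F^\perp)$. For $t,R>0$, let
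$$S:=\{y:\ \langle u,y\rangle>t,\ \|y-\langle u,y\rangle Ku\|\le R\}.$$
Then
$$\mathbb P(G\in S)=\mathbb P(N>t)\,\mathbb P(\|G^\perp\|\le R),$$
while
$$\mathbb P(F\in S)\le\mathbb P(N>t)\,\mathbb P\big(t\|Au-Ku\|\le R+\|F^\perp\|\big).$$
Take the ratio, let $t\to\infty$, and then let $R\to\infty$. This gives $1-\operatorname{sep}(F,G)\le\mathbb P(Au=Ku)$. ∎

## 4 Bounds for a growing number of inputs

### 4.1 The upper bound

Assumptions 2 and 4 are in force, and constants depend only on the quantities listed in Theorem 4(i).

We first expand $\sigma$ in Hermite polynomials, as in [6]. This gives $K_{ij}^{(\ell)}=f_\ell(\Gamma_{ij})$, where
$$f_1(t)=C_b+C_Wt,\qquad f_{\ell+1}(t)=C_b+C_W\sum_{k\ge0}\hat\sigma_{\ell,k}^2\Big(\frac{f_\ell(t)}{f_\ell(1)}\Big)^k.$$
Here $\hat\sigma_{\ell,k}$ are the coefficients of $x\mapsto\sigma(\sqrt{f_\ell(1)}\,x)$ in the orthonormal Hermite basis. Each $f_\ell$ is a non-constant power series with non-negative summable coefficients. Thus
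$$K^{(\ell)}=\gamma_\ell\,\mathbf e\mathbf e^T+a_\ell\Gamma_\ell,\qquad\gamma_\ell:=f_\ell(0),\quad a_\ell:=f_\ell(1)-f_\ell(0)>0,\tag{4.1}$$
where $\Gamma_\ell$ is a correlation matrix with spectrum in $[\lambda,\Lambda]$.

If $C_b=0$ and $\sigma$ is odd, all the $\gamma_\ell$ vanish, and we set $\tau:=0$. In the other cases of Assumption 4, both $\gamma_L$ and $\gamma_{L+1}$ are positive, and we set $\tau:=1$. In either case,
$$\|u\|_*^2:=\|u\|^2+\tau\langle u,\mathbf e\rangle^2\asymp\langle u,K^{(L+1)}u\rangle.\tag{4.2}$$

The following two lemmas are proved in Section 5.2. The last assertion of Lemma 4 is a dimension-free form of non-rigidity.

**Lemma 4.** *Let $\ell\le L$, $g\sim\mathcal N_d(0,K^{(\ell)})$ and $Y:=\sum_iu_i\sigma(g_i)$. Then*
$$\|Y\|_8\le C\|u\|_*,\qquad\operatorname{Var}\Big(\sum_iu_i\sigma(g_i)^2\Big)\le C\|u\|_*^2.$$
*If $\ell=L$, then also $\mathbb E|Y^2-Y'^2|\ge c\|u\|_*^2$.*

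**Lemma 5.** *There is $c_0\in(0,1]$ such that, if $d^2\le c_0n$, then for all $u\in\mathbb R^d$,*
$$\frac c{\sqrt n}\|u\|_*^2\le\|\langle u,\Delta^{(L+1)}u\rangle\|_1\le\|\langle u,\Delta^{(L+1)}u\rangle\|_2\le\frac C{\sqrt n}\|u\|_*^2.$$

*Proof of Theorem 4(i).* We may assume that $d^2\le c_0n$, since $\operatorname{sep}\le1$.

The $(i,j)$ entry of each matrix in (2.3) involves only the inputs $x^{(i)}$ and $x^{(j)}$. Moreover, $|\Gamma_{ij}|\le1-\lambda$ for $i\ne j$. We can therefore apply the uniform version of Lemma 3 to single inputs and to pairs. For all $i,j$ and every $d$, it gives
$$\|\Delta_{ij}^{(\ell)}\|_4\le\frac C{\sqrt n},\qquad|\mathbb E\Delta^{(\ell)}_{ij}|\le\frac Cn,\qquad\|R^{(\ell)}_{ij}\|_2\le\frac Cn.\tag{4.3}$$

By (4.2) and (4.3), $\beta\le Cd/n$. By (4.2) and Lemma 5, $c/\sqrt n\le m\le s\le C/\sqrt n$. Hence $\delta\le Cd/\sqrt n$, and Theorem 2 concludes the proof. ∎

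### 4.2 The lower bound

The idea is to require one output to be large and the others to be small. A common change of scale cannot do both, and bounded features make a single large output less likely than under the Gaussian law.

*Proof of Theorem 4(ii).* After rescaling, $G\sim\mathcal N_d(0,I)$ and
$$F_i=n^{-1/2}\sum_{j\le n}w_j\xi_{ji}.$$
All these variables are independent, and the $w_j$ are standard Gaussian. Each $\xi_{ji}$ has the law of $\xi=\psi(N)$, where $N$ is standard Gaussian, $\psi(x)$ is a positive multiple of $\tanh(\sqrt{C_W}x)$, and $\mathbb E\xi^2=1$.

*Step 1: the Laplace transform of $\xi$.* On $(0,\infty)$, the function $\psi$ is increasing and $\psi(x)/x$ is strictly decreasing. Since $\mathbb E\xi^2=\mathbb EN^2$, there is a fixed point $x_0>0$. For every other $x>0$, the value $\psi(x)$ lies strictly between $x$ and $x_0$.

For $j\ge2$, the function $x^{2j}-jx_0^{2j-2}x^2$ decreases on $[0,x_0]$ and increases afterwards. Comparing its expectations at $\xi$ and at $N$ gives $\mathbb E\xi^{2j}<\mathbb EN^{2j}$. By symmetry, $\mathbb Ee^{x\xi}\le e^{x^2/2}-cx^4$, and therefore
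$$\mathbb Ee^{x\xi}\le\exp\big(x^2/2-cx^41_{\{|x|\le1\}}\big).\tag{4.4}$$

*Step 2: a likelihood.* Suppose that $d_0\le d\le c_1n$, where $d_0$ is a large constant and $c_1\le1/2$ is a small one. Let $k:=d-1$ and
$$\mathcal L(y):=\exp\Big(\sqrt{k/2}\,y_1-\frac12\sum_{i\ge2}y_i^2\Big),\qquad\text{so that}\quad T_G=e^{k/4}2^{-k/2}.$$
Put $Q:=\|w\|^2/n$. Given $w$, the $F_i$ are i.i.d. The first three moments of $\xi$ agree with those of $N$, so Lindeberg's replacement argument gives
$$\mathbb E[e^{-F_i^2/2}\mid w]\le(1+Q)^{-1/2}+\frac C{n^2}\sum_jw_j^4.\tag{4.5}$$

Let $H$ be the event on which the following three conditions hold:
$$Q\le2,\qquad\#\{j:1\le|w_j|\le2\}\ge n/5,\qquad\Big(\sum_jw_j^4\Big)^{1/4}\le(3n)^{1/4}+\sqrt{8(d+\sqrt n)}.$$
The first two fail with probability at most $2e^{-cn}$. The third is controlled by Gaussian concentration, since the $\ell^4$ norm is $1$-Lipschitz. Thus $\mathbb P(H^c)\le Ce^{-4(d+\sqrt n)}$ for small $c_1$ and large $n$.

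*Step 3: the evidence ratio.* On $H$, the estimates (4.4) and (4.5) give
$$\log\frac{\mathbb E[\mathcal L(F)\mid w]}{T_G}\le\frac k4(Q-1)-\frac k2\log\frac{1+Q}2-c\frac{k^2}n+C\frac{k(n+d^2)}{n^2}.$$
Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the first two terms sum to at most $k(Q-1)^2/8$. The chi-square bound $\mathbb P(|Q-1|>x)\le2e^{-nx^2/8}$, valid for $0<x\le1$, yields
$$\mathbb E\big[e^{k(Q-1)^2/8}1_H\big]\le1+4k/n.$$
So the contribution of $H$ to $T_F/T_G$ is at most $\exp(-cd^2/n+Cd/n+Cd^3/n^2)$. For suitable $d_0$ and $c_1$, this is at most $e^{-c_2d^2/n}$ with $c_2\in(0,1]$.

On $H^c$, we use the bound $\mathbb E[\mathcal L(F)\mid w]\le e^{kQ/4}$. Since $\mathbb Ee^{kQ/2}=(1-k/n)^{-n/2}\le e^k$, the contribution of $H^c$ is at most
$$2^{k/2}e^{k/4}\,\mathbb P(H^c)^{1/2}\le Ce^{-d-\sqrt n}.$$
For large $n$, we conclude that
$$1-\operatorname{sep}(F,G)\le\frac{T_F}{T_G}\le e^{-c_2d^2/n}\big(1+Ce^{-\sqrt n}\big)\le e^{-c_2d^2/(2n)}.$$

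Finally, separation is non-decreasing in $d$. After reducing $c$, this extends the estimate to $c_1n<d\le n$. For $d<d_0$, the estimate follows from Theorem 3(i) applied to one input. ∎

## 5 Appendix

### 5.1 Proofs of Theorem 3 and Theorem 5

*Proof of Theorem 3.* The last sentence of the theorem is part of Lemma 2. We work on $\mathcal H_{L+1}^{n_{L+1}}$, whose dimension we denote by $D'$. Lemma 3 gives $\beta\le C/n$ and $s\le C/\sqrt n$. It also gives $\mathbb P(E^c)=O(n^{-p})$ for every $p$.

Identify a vector $u$ of this space with the matrix $U$ whose rows are the blocks of $u$. By (1.4),
$$\langle u,(A-K)u\rangle=C_W\Big(\frac1{n_L}\sum_j\|U\boldsymbol\sigma(Z_j^{(L)})\|^2-\mathbb E\|U\boldsymbol\sigma(g)\|^2\Big).\tag{5.1}$$

*Part* (i), *upper bound.* Let $u\neq0$. The function $\xi_u:=\|U\boldsymbol\sigma\|^2$ is not almost everywhere zero on $\mathcal H_L$, by Lemma 2. It is not almost everywhere a positive constant, because the network is not rigid. So, for $\tilde g\sim\mathcal N_D(0,\frac12K^{(L)})$, the quantity $\mathbb E|\xi_u(\tilde g)-\xi_u(\tilde g')|$ is positive. It is continuous in $u$, and hence bounded below on $\{\langle u,Ku\rangle=1\}$.

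Apply Lemma 1 to (5.1), conditionally on the first $L-1$ layers, and use (2.4). This gives $m\ge c\,\mathbb P(E_L)/\sqrt{n_L}\ge c/\sqrt n$. Thus $\delta^2\le C/n$, and (1.2) is the desired upper bound.

*Part* (i), *first-order term.* Choose coordinates in which $K=I$. The coefficients of $P_n$ are $O(1/n)$, and its quartic part satisfies
$$\tfrac18\,\mathbb E[\langle y,By\rangle^2]\ge\tfrac18m^2\|y\|^4.\tag{5.2}$$
By (1.3) and (5.2), there is a fixed $R$ such that $\rho\ge1$ and $P_n\ge0$ on $\{\|y\|>R\}$ for large $n$. With (1.1), this proves the assertion about sets outside a ball, after adjusting $R$ to the original coordinates.

Differentiating $\int\phi_{I+tB}=1$ twice at $t=0$ shows that $\mathbb EP_n(G)=0$. All norms on polynomials of degree at most four are equivalent, so (5.2) gives
$$-\min P_n\ge\tfrac12\mathbb E|P_n(G)|\ge c/n.\tag{5.3}$$
In particular, the minimum is attained at a point $y_n$ with $\|y_n\|\le R$.

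On $E$, the second-order Taylor remainder of $\phi_{I+B}(y)/\phi_I(y)$ is at most $C\|B\|_{HS}^3$ for $\|y\|\le R+1$. The contribution of $E^c$ to $1+P_n(y)$ is negligible by the Cauchy–Schwarz inequality. Therefore, uniformly on this ball,
$$\rho(y)=1+P_n(y)+O(n^{-3/2}).$$
By (1.1), $\operatorname{sep}(F,G)\le-\min P_n+Cn^{-3/2}$.

For the reverse inequality, let $S$ be the ball of radius $n^{-1/2}$ around $y_n$. On $S$ we have $P_n\le\min P_n+Cn^{-3/2}$, and $\mathbb P(G\in S)\ge cn^{-D'/2}$. The upper bound in (1.1) gives
$$1-\operatorname{sep}(F,G)\le\frac{\mathbb P(F\in S)}{\mathbb P(G\in S)}\le1+\min P_n+Cn^{-3/2}+Cn^{D'/2}\,\mathbb P(E^c).$$
This proves the expansion. Together with (5.3), it also proves the lower bound $c/n$.

*Part* (ii). By Lemma 2, we are in case (a) of Assumption 3. Thus $\|U\boldsymbol\sigma\|=1$ everywhere on $\mathcal H_L$ for some $U$, whose rows we may take in $\mathcal H_{L+1}$. Then (5.1) vanishes a.s. By Proposition 1, it suffices to show that $\mathbb P(Au=Ku)\le C/\sqrt n$.

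Put $\Psi:=\boldsymbol\sigma\,(U\boldsymbol\sigma)^T$. The equality $Au=Ku$ means that
$$\frac1{n_L}\sum_j\Psi(Z_j^{(L)})=\mathbb E\Psi(g).$$
On $\mathcal H_L$ we have $\Psi\Psi^T=\boldsymbol\sigma\boldsymbol\sigma^T$. If $\Psi$ were constant there, then $\boldsymbol\sigma$ would be constant up to sign, and hence constant by continuity. This is excluded, so some entry of $\Psi$ is non-constant.

On $E_L$, that entry of $\Psi(Z_j^{(L)})$ has bounded conditional third moment. Its conditional variance is bounded below by (2.4). By the Berry–Esseen theorem, the conditional probability that its average takes any given value is at most $C/\sqrt n$. Since $\mathbb P(E_L^c)=O(1/n)$, the proof is complete. ∎

*Proof of Theorem 5.* Multiply the inequality $\operatorname{Law}(F)\ge(1-\varepsilon)\operatorname{Law}(G)$ by $\mathcal L$. Integration gives the bound on the evidences, and indicator likelihoods show that its constant is optimal. Normalization gives
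$$\operatorname{Law}(F_{|\mathcal D})\ge(1-\varepsilon)\frac{T_G}{T_F}\operatorname{Law}(G_{|\mathcal D}).$$
Now (1.5) follows from $d_{TV}\le\operatorname{sep}$. ∎

### 5.2 Proofs of the results in Section 4

*Proof of Lemma 4.* Normalize $u$ so that $\|u\|_*=1$. By (4.1), we can write $g=\sqrt{\gamma_\ell}\,g_0\mathbf e+\tilde g$, where $g_0$ is standard Gaussian and $\tilde g\sim\mathcal N_d(0,a_\ell\Gamma_\ell)$ is independent of it.

For a Borel function $\psi$ of polynomial growth, put $Y_\psi:=\sum_iu_i\psi(g_i)$. Given $g_0$, the Hermite expansion of $\psi$ expresses the covariance of $(\psi(g_i))_i$ as a non-negative combination of entrywise powers of $\Gamma_\ell$. Hence
$$\begin{gathered}
\mathbb E[Y_\psi\mid g_0]=\langle u,\mathbf e\rangle\,\mathbb E[\psi(g_1)\mid g_0],\\
\lambda\|u\|^2\operatorname{Var}(\psi(g_1)\mid g_0)\le\operatorname{Var}(Y_\psi\mid g_0)\le\Lambda\|u\|^2\operatorname{Var}(\psi(g_1)\mid g_0).
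\end{gathered}\tag{5.4}$$
When $\tau=0$, the conditional mean is deterministic. In both cases, therefore, $\operatorname{Var}Y_\psi\le C_\psi$. The choice $\psi=\sigma^2$ gives the variance bound in the lemma.

For $Y=Y_\sigma$, the conditional mean vanishes if $\tau=0$ and is bounded in $L^8$ if $\tau=1$. Given $g_0$, the variable $Y$ is a $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\|Y\|_8\le C$.

Now let $\ell=L$. If $\tau=1$, then $\gamma_L>0$, and $\mathbb E[\sigma(g_1)\mid g_0]$ is non-constant because it is a Gaussian smoothing of a non-constant function. In both cases $\mathbb E\operatorname{Var}(\sigma(g_1)\mid g_0)>0$. Thus (5.4) gives $\operatorname{Var}Y\ge c$, and (2.1) gives $\mathbb E|Y-Y'|\ge c$.

View $Y$ as a function of a standard Gaussian vector. Then
$$\mathbb E\|\nabla Y\|^2\le\gamma_L\,\mathbb E[Y_{\sigma'}^2]+a_L\Lambda\|\sigma'\|_\infty^2\|u\|^2\le C.$$
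Here the first term vanishes if $\tau=0$, and is bounded by (5.4) if $\tau=1$.

Let $v:=\mathbb EY^2\geq c$ and $\chi(t):=t^3/3-vt$. We have
$$\nabla\chi(Y)=(Y^2-v)\nabla Y,\qquad\tfrac23vY=\tfrac13Y(Y^2-v)-\chi(Y).$$
Apply (2.2) to $\chi(Y)$ and use the Cauchy–Schwarz inequality. This gives
$$c\le\tfrac23v\,\mathbb E|Y-Y'|\le C\|Y^2-v\|_2.$$
Hence $\|Y^2-Y'^2\|_2\ge c$. Since $\|Y\|_8\le C$, a last application of (2.1) proves the lemma. ∎

*Proof of Lemma 5.* Assume that $d^2\le n$. We use the entrywise bounds (4.3), which rely only on Lemma 3.

*Step 1: coupling.* Fix $\ell\le L$, and let $N$ be a standard Gaussian vector independent of $A^{(\ell)}$. Set
$$Z:=\sqrt{A^{(\ell)}}\,N,\qquad g:=\sqrt{K^{(\ell)}}\,N,\qquad\zeta:=Z-g.$$
Let $x,y$ be eigenvectors of $A^{(\ell)},K^{(\ell)}$ with eigenvalues $\mu,\nu$. Then
$$\langle x,\Delta^{(\ell)}y\rangle=(\sqrt\mu+\sqrt\nu)\big\langle x,\big(\sqrt{A^{(\ell)}}-\sqrt{K^{(\ell)}}\big)y\big\rangle.$$
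Since $\nu\ge a_\ell\lambda$, the quantity $\kappa:=\|\sqrt{A^{(\ell)}}-\sqrt{K^{(\ell)}}\|_{HS}$ is at most $C\|\Delta^{(\ell)}\|_{HS}$. By (4.3), $\|\kappa\|_4\le Cd/\sqrt n$.

Given $A^{(\ell)}$, the vector $\zeta$ is Gaussian with total variance $\kappa^2$. Therefore
$$\mathbb E\|\zeta\|^4\le3\,\mathbb E\kappa^4,\qquad\sum_i\mathbb E\big[\zeta_i^2(1+g_i^2+\zeta_i^2)\big]\le C\,\mathbb E[\kappa^2+\kappa^4].$$
As $\sigma$ is Lipschitz, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_iu_i\big(\sigma(Z_i)-\sigma(g_i)\big)\Big\|_4+\Big\|\sum_iu_i\big(\sigma(Z_i)^2-\sigma(g_i)^2\big)\Big\|_2\le\frac{Cd}{\sqrt n}\|u\|.\tag{5.5}$$

*Step 2: the lower bound.* Apply Lemma 1 conditionally on the first $L-1$ layers. Couple two neurons of layer $L$ as in Step 1, using independent copies of $N$. Then (5.5) and Lemma 4 give
$$\|\langle u,\Delta^{(L+1)}u\rangle\|_1\ge\frac{C_W}{4\sqrt{n_L}}\Big(c-\frac{Cd}{\sqrt n}\Big)\|u\|_*^2.$$
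This is the required bound when $c_0$ is small enough.

*Step 3: the upper bound.* We show by induction that each $\Delta=\Delta^{(\ell)}$ satisfies, for all $u$,
$$\|\langle u,\Delta u\rangle\|_2\le\frac C{\sqrt n}\|u\|_*^2,\qquad\Big\|\sum_iu_i\Delta_{ii}\Big\|_2\le\frac C{\sqrt n}\|u\|_*.\tag{5.6}$$
This is trivial for $\ell=1$. Assuming it for $\Delta=\Delta^{(\ell)}$, we check it for each of the three matrices in (2.3).

The matrix $M^{(\ell)}$ is a conditionally centered average of $n_\ell$ conditionally independent terms. It satisfies (5.6) by Lemma 4 and (5.5). The matrix $R^{(\ell)}$ satisfies (5.6) by (4.3), since $d/n\le n^{-1/2}$.

It remains to treat $\Theta=\Theta^{(\ell)}$. Its diagonal is a fixed multiple of the diagonal of $\Delta$, which gives the second bound in (5.6). For $i\ne j$,
$$\Theta_{ij}=\alpha(\Gamma_{ij})\Delta_{ij}+\omega(\Gamma_{ij})(\Delta_{ii}+\Delta_{jj}),$$
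where $\alpha$ and $\omega$ are smooth on $(-1,1)$ and do not depend on the inputs. If $\tau=0$, then $\Phi$ maps diagonal matrices to diagonal matrices, so $\omega(0)=0$.

Expand $\alpha$ and $\omega$ to first order at zero. By (4.3), the error in the entry $(i,j)$ is at most $C\Gamma_{ij}^2/\sqrt n$ in $L^2$. The same expansion and error bound hold for $i=j$, because $\Gamma_{ii}=1$. Since $\sum_{i,j}|u_i||u_j|\Gamma_{ij}^2\le\Lambda\|u\|^2$, we obtain, up to an $L^2$ error of $C\|u\|^2/\sqrt n$,
$$\begin{aligned}
\langle u,\Theta u\rangle={}&\alpha(0)\langle u,\Delta u\rangle+2\omega(0)\langle u,\mathbf e\rangle\sum_iu_i\Delta_{ii}\\
&+2\omega'(0)\sum_iu_i(\Gamma u)_i\Delta_{ii}+\alpha'(0)\langle u,(\Gamma\circ\Delta)u\rangle.
\end{aligned}$$

The first two terms are bounded by the induction hypothesis; the second is absent when $\tau=0$. The third is bounded by (4.3), because $\sum_i|u_i(\Gamma u)_i|\le\Lambda\|u\|^2$. For the fourth, take an independent $\xi\sim\mathcal N_d(0,\Gamma)$. Then
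$$\langle u,(\Gamma\circ\Delta)u\rangle=\mathbb E_\xi\langle u\circ\xi,\Delta(u\circ\xi)\rangle,\qquad\mathbb E\|u\circ\xi\|_*^2=\|u\|^2+\tau\langle u,\Gamma u\rangle\le(1+\Lambda)\|u\|^2.$$
Minkowski's inequality and the induction hypothesis bound this term by $C\|u\|^2/\sqrt n$ in $L^2$. This proves (5.6) for $\Delta^{(\ell+1)}$ and completes the proof. ∎
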